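# SHARP JOINT ESTIMATES FOR BLOCK STEEPEST DESCENT RITZ VALUES IN A COMMON EIGENVALUE INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neymeyr and Zhou have bounded the single-step error reduction of each Ritz value in the block steepest descent iteration for a symmetric matrix. We show that Ritz values in the same eigenvalue interval $(\lambda_k,\lambda_{k+1})$ cannot all converge this slowly, provided that the eigenvalues above the interval are simple. If $m$ Ritz values stay in the interval, then the product of their error ratios is at most a product of $m$ Kantorovich-type factors. The $j$th factor is formed with $\lambda_{k+j}$ and $\lambda_{n-m+j}$ in place of $\lambda_{k+1}$ and $\lambda_n$. The estimate is non-asymptotic, permits multiple eigenvalues, and reduces to the known one for $m=1$. It is sharp in the eigenvalues that occur in it, and it is attained in a limit if $\lambda_k$ has multiplicity at least $m$. It covers Euclidean and $A$-gradient descent and ascent, but not inexact preconditioning.

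**Key words.** Subspace iteration, steepest descent/ascent, Rayleigh-Ritz procedure, multiple eigenvalues, determinantal inequality.

## 1. Introduction.

Block iterations for the symmetric eigenvalue problem

$$Ax_i=\lambda_iMx_i,\qquad \lambda_1\le\dots\le\lambda_n, \tag{1.1}$$

with a positive definite $M$ are particularly useful for multiple or clustered eigenvalues. During the computation of such a group, several Ritz values typically lie in the same interval between two neighboring eigenvalues. This paper determines how slowly they can converge together. We take $M=I$ until Section 3.2.

### 1.1. Known estimates for block steepest descent.

Let $\theta_1\le\dots\le\theta_s$ be the Ritz values of $A$ in an $s$-dimensional subspace $\mathcal V$. One step of block steepest descent replaces them by the $s$ smallest Ritz values $\theta_1'\le\dots\le\theta_s'$ in $\mathcal V+A\mathcal V$. Put

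$$\Delta_{p,q}(\theta)=\frac{\theta-\lambda_p}{\lambda_q-\theta},\qquad \sigma(a;\beta,\gamma)=\frac{\gamma-\beta}{\gamma+\beta-2a}.$$

Thus $\sigma(a;\beta,\gamma)=\kappa/(2-\kappa)$ with $\kappa=(\gamma-\beta)/(\gamma-a)$. The following result builds on work of Knyazev [7], Knyazev and Skorokhodov [8], and Neymeyr, Ovtchinnikov and Zhou [10].

**THEOREM 1.1** (Neymeyr and Zhou [11, Theorem 3.1, case 1a]). *Suppose that the eigenvalues of $A$ are simple, that $\mathcal V$ contains no eigenvector, and that $\theta_i\in(\lambda_k,\lambda_{k+1})$. Then $\theta_i'<\lambda_k$ or*

$$\frac{\Delta_{k,k+1}(\theta_i')}{\Delta_{k,k+1}(\theta_i)}\le\sigma(\lambda_k;\lambda_{k+1},\lambda_n)^2 .$$

The theorem in [11] has three further cases, which concern ascent and the trial space $\mathcal V+A^{-1}\mathcal V$. Its bounds are sharp for one Ritz value at a time. In the extremal subspaces used there, all other Ritz vectors are eigenvectors.

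Later work has added preconditioning [12] and cluster robustness [16, 17, 18, 19]. See also [6, 13] for earlier results on cluster robustness and [9] for the block Lanczos method. For the present iteration, the cluster robust factor of the $i$th Ritz value is $\sigma(\lambda_i;\lambda_{s+1},\lambda_n)$. The closest results known to us are the majorization bounds of Zhou, Argentati, Knyazev and Neymeyr [16], which treat several Ritz values together, and the angle-free bounds of Zhou, Knyazev and Neymeyr [17].

Both of these rest on a comparison with a filtered subspace $p(A)\mathcal V$, and the unwanted spectrum enters the factors through its end points. For $\lambda_i=\lambda_s$ the cluster robust factor equals the factor in Theorem 1.1 with $k=s$. It tends to $1$ if a single eigenvalue $\lambda_n$ tends to infinity.

### 1.2. Aim of this paper.

Suppose that $\theta_{i_1},\dots,\theta_{i_m}$ lie in $(\lambda_k,\lambda_{k+1})$ before and after the step. Theorem 3.1 states that

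$$\prod_{j=1}^m\frac{\Delta_{k,k+1}(\theta_{i_j}')}{\Delta_{k,k+1}(\theta_{i_j})}\le\prod_{j=1}^m\sigma(\lambda_k;\lambda_{k+j},\lambda_{n-m+j})^2 . \tag{1.2}$$

For $m=1$ this is Theorem 1.1. For $m\ge2$ and simple eigenvalues, every factor on the right is strictly smaller than the factor in Theorem 1.1. Moreover, the product stays away from $1$ if the $m-1$ largest eigenvalues tend to infinity. The gain comes from the matrix-valued step length which the Rayleigh-Ritz procedure selects. In general it cannot be obtained from a single polynomial filter (Example I).

The right side of (1.2) is the best possible bound in terms of $\lambda_k,\dots,\lambda_n$. For a fixed matrix we prove sharpness if $\lambda_k$ has multiplicity at least $m$. The assumption of a common interval cannot be dropped (Example III).

The linearization of (1.2) at a multiple eigenvalue is a known inequality for canonical correlations. It belongs to the family of the Bloomfield-Watson inequality [3] and is due to Drury [4]; see also the survey [5]. The main task is to show that the nonlinear iteration never does worse than this linearized bound. As in [1, 3], we study a worst case through its optimality conditions. Here these conditions produce a quadratic matrix polynomial, and a count of its zeros forces the worst case into the linear regime.

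### 1.3. Notation and overview.

The eigenvectors $x_1,\dots,x_n$ are orthonormal, and $\rho(x)=x^TAx/x^Tx$. We write $G[x]=x^TGx$, and $|x|$ is the Euclidean norm. Inequalities between symmetric matrices refer to the Loewner order.

The Ritz values of $A$ in a subspace $\mathcal U$ are $\theta_1(\mathcal U)\le\theta_2(\mathcal U)\le\dots$. We set $\mathcal K(\mathcal U)=\mathcal U+A\mathcal U$ and $\theta_j'(\mathcal U)=\theta_j(\mathcal K(\mathcal U))$. If $\mathcal U$ has codimension $d$ in $\mathcal W$, then Cauchy's interlacing theorem gives

$$\theta_j(\mathcal W)\le\theta_j(\mathcal U)\le\theta_{j+d}(\mathcal W),\qquad j=1,\dots,\dim\mathcal U. \tag{1.3}$$

Section 2 describes a step of the iteration by moment matrices. Section 3 contains the estimates and their proofs, which do not use Theorem 1.1. Section 4 gives three examples.

## 2. The subspace iteration and its moment matrices.

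The *Euclidean gradient iteration* obtains $\mathcal V^{(\ell+1)}$ as the span of Ritz vectors for the $s$ smallest Ritz values in $\mathcal V^{(\ell)}+A\mathcal V^{(\ell)}$. For positive definite $A$, the *$A$-gradient iteration* uses $\mathcal V^{(\ell)}+A^{-1}\mathcal V^{(\ell)}$ instead. The ascent iterations keep the $s$ largest Ritz values. It will suffice to analyze Euclidean descent.

Fix $k$ with $\lambda_k<\lambda_{k+1}$. We call an $m$-dimensional subspace $\mathcal V$ *confined* if

$$\lambda_k<\theta_1'(\mathcal V)\quad\text{and}\quad\theta_m(\mathcal V)<\lambda_{k+1}.$$

Every nonzero subspace of a confined subspace is confined.

A shift of $A$ changes neither $\mathcal K(\mathcal V)$ nor the quantities in (1.2). We therefore assume $\lambda_k=0$ in the rest of this section. For $V\in\mathbb R^{n\times m}$ let $M_j=V^TA^jV$ and

$$H_0=\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix},\qquad H_1=\begin{pmatrix}M_1&M_2\\M_2&M_3\end{pmatrix}. \tag{2.1}$$

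If $[V,AV]$ has full rank, then the eigenvalues of the pair $(H_1,H_0)$ are the Ritz values in its column space.

Let $0\le b\le\lambda_{k+1}$. The polynomials $t(t-\lambda_{k+1})$ and $t(t-b)(\lambda_n-t)$ are nonnegative on the spectrum of $A$. Hence every $V$ satisfies

$$M_2\ge\lambda_{k+1}M_1,\qquad M_3-bM_2\le\lambda_n(M_2-bM_1). \tag{2.2}$$

In particular $M_3\le\lambda_nM_2$. If $M_1>0$ and $H_1\ge0$, then a Schur complement gives

$$M_3\ge M_2M_1^{-1}M_2\ge\lambda_{k+1}M_2 . \tag{2.3}$$

The second inequality follows from (2.2) after a congruence which makes $M_1=I$.

**LEMMA 2.1.** *Let $\mathcal V$ be confined and of dimension $m$, and let $\mathcal N=(A-\lambda_kI)\mathcal V$. Then $\dim\mathcal N=m$, $\rho\ge\lambda_{k+1}$ on $\mathcal N\setminus\{0\}$, and $\mathcal K(\mathcal V)=\mathcal V\oplus\mathcal N$. Moreover, $n-k\ge2m$, and $H_1>0$ for every basis $V$ of $\mathcal V$.*

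*Proof.* The quadratic form of $A$ is positive definite on $\mathcal K(\mathcal V)$, so $M_1>0$ and $H_1\ge0$. By (2.2), $M_2>0$, so $\dim\mathcal N=m$. By (2.3), $\rho\ge\lambda_{k+1}$ on $\mathcal N\setminus\{0\}$. Since $\rho<\lambda_{k+1}$ on $\mathcal V\setminus\{0\}$, the sum $\mathcal V+\mathcal N$ is direct. Thus $H_1>0$, and $A$ has at least $2m$ positive eigenvalues. □

## 3. Convergence analysis.

**THEOREM 3.1.** *Let $A$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\lambda_k<\lambda_{k+1}$. Let $\mathcal V$ be an $s$-dimensional subspace with Ritz values $\theta_1,\dots,\theta_s$, ordered as specified below. Choose indexes $i_1<\dots<i_m$ such that $\theta_{i_1},\dots,\theta_{i_m}\in(\lambda_k,\lambda_{k+1})$.*

1. *Block steepest descent. Let $\theta_1\le\dots\le\theta_s$, and let $\theta_1'\le\dots\le\theta_s'$ be the $s$ smallest Ritz values in the trial space $\mathcal W$. Then either $\theta_{i_1}'\le\lambda_k$, or $2m\le n-k$ and*

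$$0<\prod_{j=1}^m\frac{\Delta_{k,k+1}(\theta_{i_j}')}{\Delta_{k,k+1}(\theta_{i_j})}\le\prod_{j=1}^m\left(\frac{\kappa_j}{2-\kappa_j}\right)^2 . \tag{3.1}$$

   *1a) For $\mathcal W=\mathcal V+A\mathcal V$ this holds with*
   $$\kappa_j=\frac{\lambda_{n-m+j}-\lambda_{k+j}}{\lambda_{n-m+j}-\lambda_k}.$$

   *1b) For $A>0$ and $\mathcal W=\mathcal V+A^{-1}\mathcal V$ it holds with*
   $$\kappa_j=\frac{\lambda_k(\lambda_{n-m+j}-\lambda_{k+j})}{\lambda_{k+j}(\lambda_{n-m+j}-\lambda_k)}.$$

2. *Block steepest ascent. Let $\theta_1\ge\dots\ge\theta_s$, and let $\theta_1'\ge\dots\ge\theta_s'$ be the $s$ largest Ritz values in $\mathcal W$. Then either $\theta_{i_1}'\ge\lambda_{k+1}$, or $2m\le k$ and (3.1) holds with $\Delta_{k+1,k}$ in place of $\Delta_{k,k+1}$.*

   *2a) For $\mathcal W=\mathcal V+A\mathcal V$ this holds with*
   $$\kappa_j=\frac{\lambda_{k-m+j}-\lambda_j}{\lambda_{k+1}-\lambda_j}.$$

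   *2b) For $A>0$ and $\mathcal W=\mathcal V+A^{-1}\mathcal V$ it holds with*
   $$\kappa_j=\frac{\lambda_{k+1}(\lambda_{k-m+j}-\lambda_j)}{\lambda_{k-m+j}(\lambda_{k+1}-\lambda_j)}.$$

*The bounds are sharp in the following sense. In case 1, let $2m\le n-k$, let all $\kappa_j$ be positive, and let $\lambda_k$ have multiplicity at least $m$. Then the right side of (3.1) is the supremum of the product of ratios over the $m$-dimensional subspaces to which (3.1) applies. The same holds in case 2 if $2m\le k$, all $\kappa_j$ are positive, and $\lambda_{k+1}$ has multiplicity at least $m$.*

We first reduce case 1a to a confined subspace of dimension $m$. The next result extends Theorem 3.2 of [11] from one vector to a subspace. Its second step is modeled on Wielandt's extremum principle for sums of eigenvalues [15].

**THEOREM 3.2.** *Let $i_1<\dots<i_m\le\dim\mathcal V$, $\theta_{i_m}(\mathcal V)<\lambda_{k+1}$ and $\theta'_{i_1}(\mathcal V)>\lambda_k$. Then there is a confined subspace $\mathcal U\subseteq\mathcal V$ of dimension $m$ with*

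$$\theta_j(\mathcal U)\le\theta_{i_j}(\mathcal V),\qquad\theta_j'(\mathcal U)\ge\theta_{i_j}'(\mathcal V),\qquad j=1,\dots,m.$$

*Proof. Step 1: Removal of the outer indexes.* Let $\mathcal S$ be spanned by the Ritz vectors in $\mathcal K(\mathcal V)$ with indexes $\ge i_1$. Let $\mathcal V_0$ be spanned by the first $i_m$ Ritz vectors in $\mathcal V$. Then $\mathcal V_0\cap\mathcal S$ contains a subspace $\mathcal V_1$ of dimension $i_m-i_1+1$.

Let $v\in\mathcal V_1$, and let $w$ be a Ritz vector in $\mathcal K(\mathcal V)$ with index less than $i_1$. Then $Av\in\mathcal K(\mathcal V)$ and $w^TAv=\rho(w)\,w^Tv=0$. Hence $\mathcal K(\mathcal V_1)\subseteq\mathcal S$, and (1.3) yields

$$\theta_j(\mathcal V_1)\le\theta_{j+i_1-1}(\mathcal V),\qquad \theta_j'(\mathcal V_1)\ge\theta_{j+i_1-1}'(\mathcal V).$$

In particular $\mathcal V_1$ is confined.

*Step 2: Removal of one further index.* Now let $\mathcal V$ be any confined subspace of dimension $p\ge2$, and let $1\le h\le p$. Put $\hat\jmath=j$ for $j<h$ and $\hat\jmath=j+1$ for $j\ge h$. We construct a hyperplane $\mathcal U$ of $\mathcal V$ with

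$$\theta_j(\mathcal U)\le\theta_{\hat\jmath}(\mathcal V),\qquad \theta_j'(\mathcal U)\ge\theta'_{\hat\jmath}(\mathcal V),\qquad j=1,\dots,p-1. \tag{3.2}$$

Repeated application to $\mathcal V_1$ then proves the theorem.

Let $\mathcal N$ be as in Lemma 2.1. Let $\mathcal G_j$ be spanned by the Ritz vectors in $\mathcal K(\mathcal V)$ with indexes $j,\dots,p$, and put $\mathcal G_{p+1}=\{0\}$. On $\mathcal G_j\setminus\{0\}$ we have $\rho<\lambda_{k+1}$, so $\mathcal G_j\cap\mathcal N=\{0\}$. We claim that

$$\theta_1(\mathcal G_j\oplus\mathcal N)\ge\theta_j'(\mathcal V),\qquad j\le p. \tag{3.3}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal G_j$. Then $\mathcal G_j\oplus\mathcal N=\mathcal G_j\oplus(I-\Pi)\mathcal N$, and the last two summands are both orthogonal and $A$-orthogonal. For $w\in\mathcal N$,

$$(A-\lambda_{k+1}I)[(I-\Pi)w]=(A-\lambda_{k+1}I)[w]-(A-\lambda_{k+1}I)[\Pi w]\ge0 .$$

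Thus $\rho\ge\theta_j'(\mathcal V)$ on both summands, which proves (3.3).

Since $\mathcal K(\mathcal V)=\mathcal V\oplus\mathcal N$, we can write $\mathcal G_{h+1}\oplus\mathcal N=\mathcal F\oplus\mathcal N$ with $\mathcal F\subseteq\mathcal V$ and $\dim\mathcal F=p-h$. Choose a hyperplane $\mathcal U$ of $\mathcal V$ which contains $\mathcal F$ and the first $h-1$ Ritz vectors in $\mathcal V$.

The first inequality in (3.2) follows from this choice for $j<h$, and from (1.3) for $j\ge h$. For $j<h$ the second inequality follows from $\mathcal K(\mathcal U)\subseteq\mathcal K(\mathcal V)$. For $j\ge h$, the space $\mathcal U\oplus\mathcal N$ contains $\mathcal K(\mathcal U)$, and it contains $\mathcal G_{j+1}\oplus\mathcal N$ with codimension $j-1$. Hence

$$\theta_j'(\mathcal U)\ge\theta_j(\mathcal U\oplus\mathcal N)\ge\theta_1(\mathcal G_{j+1}\oplus\mathcal N)\ge\theta_{j+1}'(\mathcal V).\qquad□$$

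The next lemma is a form of Drury's bound for a product of canonical correlations [4, 5]. We include a proof. It uses the following majorization theorem of Lidskii [2, Section III.4]: for positive definite matrices $B$ and $C$, the vector $\log\lambda^\downarrow(B)+\log\lambda^\uparrow(C)$ is majorized by $\log\lambda(BC)$. The arrows indicate decreasing and increasing order of the eigenvalues.

**LEMMA 3.1.** *Let $L>0$ have the eigenvalues $\mu_1\le\dots\le\mu_\nu$, where $\nu\ge2m$. Let $Y\in\mathbb R^{\nu\times m}$ satisfy $Y^TY=I$, and put $Y_1=Y^TLY$ and $Y_2=Y^TL^2Y$. Then*

$$\det(I-Y_1Y_2^{-1}Y_1)\le\prod_{j=1}^m\left(\frac{\mu_{\nu-m+j}-\mu_j}{\mu_{\nu-m+j}+\mu_j}\right)^2 .$$

*Proof.* Let $X=Y-LYY_2^{-1}Y_1$. Then $Y^TLX=0$ and

$$X^TX=Y^TX=I-Y_1Y_2^{-1}Y_1=R^2$$

with a symmetric matrix $0\le R<I$. We may assume that the eigenvalues $r_j$ of $R$ are positive. The matrices $U_\pm=Y\pm XR^{-1}$ satisfy

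$$U_\pm^TU_\pm=2(I\pm R),\qquad U_+^TLU_+=U_-^TLU_-=:G.$$

Let $\beta_j$ and $\gamma_j$ be the increasingly ordered Ritz values of $L$ in the column spaces of $U_+$ and $U_-$, respectively. By interlacing, $\beta_j\ge\mu_j$ and $\gamma_j\le\mu_{\nu-m+j}$.

Put $B_\pm=2G^{-1/2}(I\pm R)G^{-1/2}$. The eigenvalues of $B_+$ are $1/\beta_j$, those of $B_-^{-1}$ are $\gamma_j$, and those of $B_+B_-^{-1}$ are $\xi_j=(1+r_j)/(1-r_j)>1$. Hence $(\log(\gamma_j/\beta_j))_j$ is majorized by $(\log\xi_j)_j$. In particular its entries are positive.

The function $\phi(t)=\log\tanh(t/2)$ is increasing and concave for $t>0$. Therefore

$$\sum_j\log r_j=\sum_j\phi(\log\xi_j)\le\sum_j\phi\Big(\log\frac{\gamma_j}{\beta_j}\Big)\le\sum_j\phi\Big(\log\frac{\mu_{\nu-m+j}}{\mu_j}\Big).$$

This is the assertion. □

We now prove the central estimate.

**THEOREM 3.3.** *Every confined subspace $\mathcal U$ of dimension $m$ satisfies*

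$$\prod_{j=1}^m\frac{\Delta_{k,k+1}(\theta_j'(\mathcal U))}{\Delta_{k,k+1}(\theta_j(\mathcal U))}\le\Gamma:=\prod_{j=1}^m\sigma(\lambda_k;\lambda_{k+j},\lambda_{n-m+j})^2 .$$

*Proof.* Shift $A$ so that $\lambda_k=0$. Fix $b$ with $\theta_m(\mathcal U)<b<\lambda_{k+1}$, and let $\delta(t)=t/(b-t)$. It suffices to prove the estimate with $\delta$ in place of $\Delta_{k,k+1}$, and then to let $b\to\lambda_{k+1}$. Below, $c$ and $C$ denote positive constants which depend only on $A$, $b$ and $\mathcal U$.

*Step 1: A relaxed problem.* We keep $M_j=V^TA^jV$ for $j=1,2,3$, but we regard $M_0$ in (2.1) as an independent symmetric matrix. Consider the open set

$$\Omega=\{(V,M_0):\ H_1>0,\ \ bM_0-M_1>0\}.$$

By Lemma 2.1, a basis $U$ of $\mathcal U$ gives a point $(U,U^TU)\in\Omega$. On $\Omega$, (2.2) implies

$$H_0\ge\begin{pmatrix}1/b&1\\1&\lambda_{k+1}\end{pmatrix}\otimes M_1>0. \tag{3.4}$$

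In this proof, $\theta_j$ and $\theta_j'$ denote the increasingly ordered eigenvalues of $(M_1,M_0)$ and $(H_1,H_0)$, respectively. At $(U,U^TU)$ they are the Ritz values in the assertion. By interlacing, $0<\theta_j'\le\theta_j<b$ for $j\le m$. Thus

$$q_j:=\delta(\theta_j')/\delta(\theta_j)\in(0,1].$$

Let $Q=M_2-bM_1$, so that $Q\ge(\lambda_{k+1}-b)M_1$. For $S\in\mathbb R^{m\times m}$, the restrictions of $H_1$ and $bH_0-H_1$ to the columns of $\binom{I}{-S}$ are

$$\begin{aligned}N(S)&=M_1-M_2S-S^TM_2+S^TM_3S,\\ D(S)&=bM_0-M_1+QS+S^TQ-S^T(M_3-bM_2)S.\end{aligned}$$

If $D(S)>0$, then by interlacing the $j$th eigenvalue of $(N(S),D(S))$ is at least $\delta(\theta_j')$. Consequently

$$\prod_{j=1}^m\delta(\theta_j')\le\frac{\det N(S)}{\det D(S)}\quad\text{if }D(S)>0,\qquad\quad \prod_{j=1}^m\delta(\theta_j)=\frac{\det N(0)}{\det D(0)}. \tag{3.5}$$

For $S=I/\lambda_n$, (2.2) gives $N(S)\le M_1$ and $D(S)\ge Q/\lambda_n$. Hence, throughout $\Omega$,

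$$\delta(\theta_m')\le\lambda_n/(\lambda_{k+1}-b). \tag{3.6}$$

By (2.3), the Rayleigh quotient of $(H_1,H_0)$ is at least $\lambda_{k+1}$ on $\{0\}\times\mathbb R^m$. Therefore $\theta_{m+1}'\ge\lambda_{k+1}>b>\theta_m'$. It follows that the eigenvectors for $\theta_1',\dots,\theta_m'$ span the column space of $\binom{I}{-S'}$ for a unique matrix $S'$, which depends smoothly on $(V,M_0)$. For $S=S'$ we have $D(S)>0$ and equality in (3.5).

The numbers $\theta_j$ and $\theta_j'$ do not change under $(V,M_0)\mapsto(VG,G^TM_0G)$ with invertible $G$. They also do not change if we remove the components of $V$ in the kernel of $A$. Call a pair *normalized* if $M_1=I$ and these components vanish. For normalized pairs, (2.2) and (2.3) give $M_2^2\le M_3\le\lambda_nM_2$, and hence

$$\lambda_{k+1}I\le M_2\le\lambda_nI,\qquad\lambda_{k+1}^2I\le M_3\le\lambda_n^2I. \tag{3.7}$$

Since $M_2=(AV)^T(AV)$, the matrices $V$ of normalized pairs form a bounded set.

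*Step 2: Existence of a penalized worst case.* For $0<\varepsilon\le1/2$ define on $\Omega$

$$\begin{aligned}f_\varepsilon&=\sum_{j=1}^m\big(\log\delta(\theta_j')-(1-\varepsilon)\log\delta(\theta_j)\big)\\&=(1-\varepsilon)\sum_{j=1}^m\log q_j+\varepsilon\sum_{j=1}^m\log\delta(\theta_j').\end{aligned}$$

Consider the normalized pairs with $f_\varepsilon\ge f_\varepsilon(U,U^TU)$. The right side of this condition is bounded below uniformly in $\varepsilon$. Using $q_j\le1$ and (3.6), we obtain for these pairs

$$q_j\ge c\quad(j=1,\dots,m),\qquad\quad\theta_1'\ge c_\varepsilon>0, \tag{3.8}$$

where $c$ does not depend on $\varepsilon$.

It follows that $\delta(\theta_m)\le C$ and $\theta_1\ge c_\varepsilon$. So the eigenvalues $1/\theta_j$ of $M_0$ lie in a compact subinterval of $(1/b,\infty)$. Further, $H_1\ge c_\varepsilon H_0$ is uniformly positive definite by (3.4). The pairs under consideration thus form a compact subset of $\Omega$. Hence $f_\varepsilon$ attains its maximum over $\Omega$ at a normalized pair, and this pair satisfies (3.8).

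From now on we work at this pair and write $S=S'$, $N'=N(S')$, $D'=D(S')$ and $D=D(0)$.

*Step 3: Optimality conditions.* By (3.5), $S'$ is a local minimizer of $\log\det N(\cdot)-\log\det D(\cdot)$. Its variation therefore does not contribute to the differential of $f_\varepsilon$. We obtain

$$df_\varepsilon=\sum_{j=0}^3\operatorname{tr}(P_j\,dM_j),$$

where the symmetric matrices $P_j$ are the coefficients of $P(t)=\sum_{j=0}^3t^jP_j$, given by

$$P(t)=(I-tS)\big(tN'^{-1}+(t-b)D'^{-1}\big)(I-tS)^T-(1-\varepsilon)\big(tI+(t-b)D^{-1}\big). \tag{3.9}$$

To verify (3.9), take $dM_j=t^jE$ with symmetric $E$ and with $S$ held fixed. Then

$$dN(S)=t(I-tS)^TE(I-tS),\qquad dD(S)=(b-t)(I-tS)^TE(I-tS).$$

The same formulas hold with $0$ in place of $S$, and $d\log\det G=\operatorname{tr}(G^{-1}dG)$.

Stationarity with respect to $M_0$ gives $P_0=0$, that is,

$$D=(1-\varepsilon)D'. \tag{3.10}$$

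Stationarity with respect to $V$ gives

$$AVP_1+A^2VP_2+A^3VP_3=0. \tag{3.11}$$

If $Sx=0$, then $D'[x]=D[x]$, and (3.10) forces $x=0$. Hence $S$ is invertible and

$$P_3=S(N'^{-1}+D'^{-1})S^T>0.$$

*Step 4: Counting zeros.* Write $P(t)=t\widetilde P(t)$. The quadratic matrix polynomial $\widetilde P$ has the leading coefficient $P_3>0$, so $\det\widetilde P$ has degree $2m$.

For each distinct eigenvalue $\lambda\ne0$ of $A$, let $V_\lambda$ be the orthogonal projection of $V$ onto the eigenspace. By (3.11), $V_\lambda\widetilde P(\lambda)=0$. Thus $\det\widetilde P$ vanishes at $\lambda$ to order at least $\operatorname{rank}V_\lambda$. On the other hand,

$$0<H_1=\sum_{\lambda\neq0}\lambda\,[V_\lambda,\lambda V_\lambda]^T[V_\lambda,\lambda V_\lambda].$$

The term for $\lambda$ has the same rank as $V_\lambda$, and the terms with $\lambda<0$ are negative semidefinite. Hence

$$\sum_{\lambda>0}\operatorname{rank}V_\lambda\ge2m.$$

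So the positive eigenvalues of $A$ account for all zeros of $\det\widetilde P$. This has two consequences.

(i) $V_\lambda=0$ for all $\lambda<0$.

(ii) $\widetilde P(t)>0$ for all $t<\lambda_{k+1}$. Indeed, $\widetilde P(t)$ is nonsingular on this half-line and positive definite as $t\to-\infty$.

Put $Z=I-bS$. By (ii) and (3.9), $\widetilde P(b)=ZN'^{-1}Z^T-(1-\varepsilon)I>0$. Since $ZN'^{-1}Z^T$ and $N'^{-1/2}Z^TZN'^{-1/2}$ have the same eigenvalues, this means that

$$Z^TZ>(1-\varepsilon)N'.$$

Expanding the definitions, with $M_1=I$, gives the identity

$$N'+D'=Z^TZ+D+b\,S^TQS .$$

Together with (3.10) we conclude that

$$b\,S^TQS<\varepsilon(N'+D'). \tag{3.12}$$

*Step 5: The worst case is nearly linear.* Let $z=\binom{x}{-Sx}$ be an eigenvector of $(H_1,H_0)$ for $\theta_m'$ with $|z|=1$. The second block row of the eigenvalue equation reads

$$(M_2-\theta_m'I)x=(M_3-\theta_m'M_2)Sx.$$

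By (2.3) and (3.7), this implies $(\lambda_{k+1}-b)|x|\le\lambda_n^2|Sx|$. Hence $|Sx|\ge c$ and $Q[Sx]\ge c$. Moreover,

$$(N'+D')[x]=bH_0[z]=bH_1[z]/\theta_m'\le C/\theta_m' .$$

Now (3.12) yields $\theta_m'\le C\varepsilon$. With (3.8) we get $\delta(\theta_m)\le C\varepsilon$ for small $\varepsilon$, and so $D\ge(C\varepsilon)^{-1}I$.

Take $S_*=M_3^{-1}M_2$. By (3.7), the norm of $D(S_*)-D$ is at most $C$. Thus $D(S_*)\ge(1-C\varepsilon)D>0$ for small $\varepsilon$, and (3.5) gives

$$\prod_{j=1}^mq_j\le(1-C\varepsilon)^{-m}\det(I-M_2M_3^{-1}M_2).$$

By (i) and the normalization, the columns of $V$ lie in $\operatorname{span}\{x_{k+1},\dots,x_n\}$. Let $L$ be the restriction of $A$ to this space, and put $Y=L^{1/2}V$. Then $Y^TY=I$, $Y^TLY=M_2$ and $Y^TL^2Y=M_3$. Lemma 3.1 bounds the last determinant by $\Gamma$.

For small $\varepsilon$ all $\delta(\theta_j)$ are at most $1$. Therefore

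$$\exp f_\varepsilon(U,U^TU)\le\exp\big(\max_\Omega f_\varepsilon\big)=\prod_{j=1}^mq_j\,\delta(\theta_j)^\varepsilon\le(1-C\varepsilon)^{-m}\,\Gamma .$$

The limit $\varepsilon\to0$ proves the estimate for $\delta$. □

*Proof (of Theorem 3.1).*

*1a)* Assume $\theta_{i_1}'>\lambda_k$, and take $\mathcal U$ from Theorem 3.2. Lemma 2.1 gives $2m\le n-k$. Since $\Delta_{k,k+1}$ is positive and increasing on $(\lambda_k,\lambda_{k+1})$, the product in (3.1) is positive and at most the corresponding product for $\mathcal U$. Theorem 3.3 now proves (3.1).

For sharpness, shift $A$ so that $\lambda_{k-m+1}=\dots=\lambda_k=0$. Put $\beta_j=\lambda_{k+j}$ and $\gamma_j=\lambda_{n-m+j}$. Let $\mathcal V$ be spanned by

$$v_j=x_{k-m+j}+\eta\,\big(\beta_j^{-1}x_{k+j}+\gamma_j^{-1}x_{n-m+j}\big),\qquad j=1,\dots,m, \tag{3.13}$$

with small $\eta>0$. These vectors lie in mutually orthogonal invariant subspaces, and $Av_j=\eta u_j$ with $u_j=x_{k+j}+x_{n-m+j}$. Both Rayleigh-Ritz problems therefore split into $m$ independent problems.

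In the basis $v_j,u_j$, the projection of $A$ and the Gram matrix are

$$\begin{pmatrix}\eta^2(\beta_j^{-1}+\gamma_j^{-1})&2\eta\\2\eta&\beta_j+\gamma_j\end{pmatrix},\qquad\begin{pmatrix}1+O(\eta^2)&O(\eta)\\O(\eta)&2\end{pmatrix}.$$

The larger eigenvalue of this pair tends to $(\beta_j+\gamma_j)/2$. Taking determinants shows that the smaller one is

$$\eta^2\frac{(\gamma_j-\beta_j)^2}{\beta_j\gamma_j(\beta_j+\gamma_j)}(1+o(1)),\qquad\text{whereas}\qquad\rho(v_j)=\eta^2\frac{\beta_j+\gamma_j}{\beta_j\gamma_j}(1+o(1)).$$

The quotient tends to $\sigma(0;\beta_j,\gamma_j)^2$. Hence the product in (3.1) tends to the stated bound as $\eta\to0$.

The other cases follow by the substitutions used in [10, 11], which also preserve sharpness.

*2a)* Apply 1a to $-A$, and replace $j$ by $m+1-j$ in the factors.

*1b), 2b)* Apply 1a and 2a, respectively, to the matrix $-A^{-1}$ and the subspace $A^{1/2}\mathcal V$. The trial space becomes $A^{1/2}(\mathcal V+A^{-1}\mathcal V)$. All eigenvalues and Ritz values are transformed by the increasing map $t\mapsto-1/t$. This map multiplies $\Delta_{k,k+1}$ and $\Delta_{k+1,k}$ by constants, which cancel in the ratios. It turns the numbers $\kappa_j$ of 1a and 2a into those of 1b and 2b. □

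For fixed $\eta$, the trial space of (3.13) has dimension $2m$, so its Ritz values depend continuously on $A$. A small downward perturbation of $\lambda_1,\dots,\lambda_{k-1}$ makes $\lambda_1,\dots,\lambda_k$ simple and changes the product in (3.1) arbitrarily little. Thus no smaller bound in terms of $\lambda_k,\dots,\lambda_n$ holds even for matrices with simple eigenvalues, which is the setting of [11].

### 3.1. Individual Ritz values and nonconsecutive eigenvalues.

For the descent cases 1a and 1b with $2m\le n-k$, put

$$\tau_m=\Big(\prod_{j=1}^m\frac{\kappa_j}{2-\kappa_j}\Big)^{1/m}.$$

The number $\tau_1$ is the convergence factor of [11], and $\tau_m\le\tau_1$. The indexes in Theorem 3.1 are arbitrary. Hence, among the Ritz values that stay in $(\lambda_k,\lambda_{k+1})$ during a step, the $m$th largest error ratio is at most $\tau_m^2$.

The estimate can also be applied repeatedly. Let $\theta_i^{(\ell)}=\theta_i(\mathcal V^{(\ell)})$.

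**COROLLARY 3.1.** *Consider either descent iteration. Let $\lambda_k<\lambda_{k+1}$, $i+m-1\le s$ and $\theta^{(0)}_{i+m-1}<\lambda_{k+1}$. For every $\ell\ge1$, either $\theta_i^{(\ell)}\le\lambda_k$, or $2m\le n-k$ and*

$$\Delta_{k,k+1}(\theta_i^{(\ell)})\le\tau_m^{2\ell}\,\Delta_{k,k+1}(\theta_{i+m-1}^{(0)}).$$

*Proof.* The Ritz values do not increase with $\ell$. If $\theta_i^{(\ell)}>\lambda_k$, then (3.1) applies to the indexes $i,\dots,i+m-1$ in each of the first $\ell$ steps. Multiply these estimates. The resulting product at step $\ell$ is at least $\Delta_{k,k+1}(\theta_i^{(\ell)})^m$. The product at step $0$ is at most $\Delta_{k,k+1}(\theta_{i+m-1}^{(0)})^m$. □

For $k=s$ and $m=s-i+1$, the corollary gives the factor $\tau_m$ for the $i$th Ritz value until it reaches $\lambda_s$. If $\lambda_i=\lambda_s$, then it applies to the whole convergence history, and the cluster robust factor $\tau_1$ is replaced by $\tau_m$.

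Eigenvalues inside the interval can be skipped by the orthogonal splitting used in [7, 17, 18].

**COROLLARY 3.2.** *Consider Euclidean descent. Let $d\ge0$, $k+d<n$, $i_1<\dots<i_m\le s-d$ and $\theta_{i_m+d}<\lambda_{k+d+1}$. Then either $\theta_{i_1}'\le\lambda_k$, or $2m\le n-k-d$ and*

$$\prod_{j=1}^m\frac{\Delta_{k,k+d+1}(\theta_{i_j}')}{\Delta_{k,k+d+1}(\theta_{i_j+d})}\le\prod_{j=1}^m\sigma(\lambda_k;\lambda_{k+d+j},\lambda_{n-m+j})^2 .$$

*Proof.* Let $\mathcal X$ be the orthogonal complement of $x_{k+1},\dots,x_{k+d}$. The subspace $\widetilde{\mathcal V}=\mathcal V\cap\mathcal X$ has codimension at most $d$ in $\mathcal V$. By (1.3), $\theta_i(\widetilde{\mathcal V})\le\theta_{i+d}$ and $\theta_i'(\widetilde{\mathcal V})\ge\theta_i'$ for $i\le s-d$. If $\theta_{i_1}'>\lambda_k$, apply Theorem 3.1 to $\widetilde{\mathcal V}$ and the restriction of $A$ to $\mathcal X$. □

For $m=1$, $i_1=k$ and $d=s-k$, this is the single-step angle-free estimate with the cluster robust factor, cf. [17]. For $d>0$ the corollary cannot be applied recursively, because the indexes in the numerator and the denominator differ.

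### 3.2. The generalized eigenvalue problem.

**THEOREM 3.4.** *Let $A$ and $M$ be symmetric and positive definite. Case 1b of Theorem 3.1, its sharpness, and the corresponding case of Corollary 3.1 hold for the eigenvalues and Ritz values of $(A,M)$ with the trial space $\mathcal V+A^{-1}M\mathcal V$. In particular, the right side of (3.1) is at most*

$$\prod_{j=1}^m\left(\frac{\lambda_k}{2\lambda_{k+j}-\lambda_k}\right)^2 .$$

*Proof.* Apply the previous results to $M^{-1/2}AM^{-1/2}$ and $M^{1/2}\mathcal V$. The last bound follows from $\kappa_j\le\lambda_k/\lambda_{k+j}$. □

The last bound involves only $\lambda_k,\dots,\lambda_{k+m}$. For a convergent discretization of an elliptic eigenvalue problem it therefore has a limit under mesh refinement, and this limit is less than $1$ if the limits of $\lambda_k$ and $\lambda_{k+1}$ differ.

## 4. Examples.

All three examples concern Euclidean descent and are evaluated analytically.

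*Example I - Comparison with a polynomial filter.* Apply a filter $I-\omega A$ to the subspace (3.13), with $\beta_j<\gamma_j$ for all $j$. As $\eta\to0$, the product of the error ratios tends to

$$\prod_{j=1}^m\frac{\beta_j^{-1}(1-\omega\beta_j)^2+\gamma_j^{-1}(1-\omega\gamma_j)^2}{\beta_j^{-1}+\gamma_j^{-1}} .$$

The $j$th factor is at least $\sigma(0;\beta_j,\gamma_j)^2$, with equality only for $\omega=2/(\beta_j+\gamma_j)$. Unless all sums $\beta_j+\gamma_j$ coincide, no common step length reaches the bound (1.2). The Rayleigh-Ritz procedure reaches it by using a different step length for each column.

*Example II - An outlying eigenvalue.* Let $A$ have the eigenvalues $1,1,2,3,4,1000$. Take $s=k=2$ and $\theta_2^{(0)}<2$. The factor of [11] and the cluster robust factor both equal $\tau_1=0.998$. The two factors in (1.2) are

$$\sigma(1;2,4)=\tfrac12,\qquad\sigma(1;3,1000)=\tfrac{997}{1001}.$$

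The bound for the product of the two error ratios drops from $\tau_1^4\approx0.992$ to $\tau_2^4\approx0.248$. With $\tau_1$, the inequality

$$\Delta_{2,3}(\theta_1^{(\ell)})\le10^{-6}\Delta_{2,3}(\theta_2^{(0)})$$

is guaranteed after $3451$ steps. Corollary 3.1 guarantees it after $20$ steps. The same $20$ steps suffice if $1000$ is replaced by any larger number, since $\tau_2^2<1/2$.

*Example III - Ritz values in different intervals.* Let the eigenvalues be simple and $n\ge4$. Put $u=x_3+x_n$, and let $\mathcal V$ be spanned by

$$v_i=x_i+\eta(A-\lambda_iI)^{-1}u,\qquad i=1,2.$$

Then $\mathcal K(\mathcal V)=\operatorname{span}\{v_1,v_2,u\}$. Second-order perturbation theory gives

$$\theta_i-\lambda_i=\eta^2(A-\lambda_iI)^{-1}[u]+o(\eta^2),$$

$$\theta_i'-\lambda_i=\eta^2\Big((A-\lambda_iI)^{-1}[u]-\frac{|u|^4}{(A-\lambda_iI)[u]}\Big)+o(\eta^2).$$

For small $\eta$ we thus have $\theta_i,\theta_i'\in(\lambda_i,\lambda_{i+1})$. The ratio $\Delta_{i,i+1}(\theta_i')/\Delta_{i,i+1}(\theta_i)$ tends to $\sigma(\lambda_i;\lambda_3,\lambda_n)^2$ as $\eta\to0$. Both limits tend to $1$ as $\lambda_n\to\infty$. So one outlying eigenvalue can slow down two Ritz values in different intervals. By Theorem 3.1, it cannot do this to two Ritz values in the same interval.

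## 5. Conclusion.

The four estimates of Neymeyr and Zhou are the case $m=1$ of a family of joint estimates for Ritz values in a common eigenvalue interval. The factors in these estimates pair the $m$ eigenvalues next to the interval with the $m$ eigenvalues at the far end of the spectrum. They cannot be improved in terms of the eigenvalues that occur in them.

We have not determined the best constant for a fixed matrix whose eigenvalues $\lambda_{k-m+1},\dots,\lambda_k$ are distinct. Extensions to inexact preconditioning and to longer block Krylov recurrences [14] are also left open.
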